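# SPLICE, ENCODE, TRACK: THE EXACT ORDER OF THE PLANNING GAP FOR RECOVERING REWARDS AND RESTLESS BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Motivated by refresh systems whose updates sometimes fail, we ask how much reward is lost when a capacity of $K$ pulls must hold in every round rather than in expectation. The loss per round is known to be constant for deterministic, monotone recovering rewards, and it can be of order $\sqrt n$ for restless bandits with $n$ arms. We determine the whole range between these results. The governing parameter is the noise rate $\nu$, the expected number of arms per round that miss their most likely next state. For heterogeneous, time-varying arms on which a wrong state costs at most $H$, the worst-case long-run gap to the fluid upper bound is

$$\Theta\Big(H\big[1+\min\{\nu,\ \sqrt{\nu\log(eK/\nu)}\}\big]\Big)\qquad(\nu\le K),$$

and it is $\Theta(H\sqrt K)$ for larger $\nu$. The upper bound needs no monotonicity or nondegeneracy and is independent of the numbers of arms and states. It is attained by Splice–Encode–Track (SET), which turns a schedule built in hindsight into a causal policy. The lower bound already holds for recovering arms with unreliable pulls. SET is not known to be efficient, but a polynomial-time variant loses $O(H(\log 2K+\nu))$ per round.

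## 1 INTRODUCTION

Many systems revisit a large collection of items under a small budget. An AI agent refreshes stored memories, a crawler fetches pages again, and a tutor repeats earlier material. Recovering-reward bandits model these tasks by letting the value of a visit depend on the time since the previous one (Kleinberg & Immorlica, 2018; Pike-Burke & Grünewälder, 2019). A linear program chooses how often to visit each item. The planner must then fit those visits into $K$ slots per round.

Earlier guarantees for this last step allowed a loss of order $L\sqrt K$ per round, where $L$ bounds the reward of one pull (Simchi-Levi et al., 2021; Papadigenopoulos et al., 2022). Multiscale Buffered Interleaving (MBI) recently reduced the loss to $L$ (Anonymous, 2026). Its construction uses three features of the model: extra waiting never hurts, reward curves do not change over time, and every pull resets its arm.

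Each feature can fail. Material reviewed too late has been forgotten, demand changes during the day, and an update can time out. The problem then becomes a general restless bandit. For that class the standard guarantee is $O(\sqrt n)$ per round (Hong et al., 2023; Zhang et al., 2025), and gaps of this order occur (Yan et al., 2024). These results do not say whether the square root comes from differences between arms, from the shape of their rewards, or from randomness. They also give the same order for a system with one failure per round as for one in which half of all pulls fail.

What determines the planning gap, and how much randomness can a constant gap withstand?

### 1.1 Our Contributions

1. **A planning bound governed by noise.** SET loses $O(H\psi(K,\nu))$ per round on any restless bandit with $T\ge n$ rounds, where $\psi$ is defined in (5) (Theorem 1). Up to constants, $\psi$ equals $1$ for $\nu\le1$, then $\nu$ up to $\log K$, then $\sqrt{\nu\log(eK/\nu)}$ up to $K$, and $\sqrt K$ afterwards.
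2. **A matching lower bound in every regime.** For every $K$ and $\nu$, there are recovering arms on which every policy loses $\Omega(H\psi(K,\nu))$ per round (Theorem 2). A constant gap is therefore guaranteed, uniformly in $K$, exactly when $\nu=O(1)$. The central-limit guess $1+\sqrt\nu$ is false.
3. **Calendars for arbitrary recovery curves.** With reliable pulls, the gap to the renewal upper bound is at most $3L$ without any monotonicity (Theorem 3). A loss of $O(L\log 2K)$ is attainable in polynomial time (Theorem 4).

### 1.2 Literature Review

**Recovering rewards.** The closest work is Anonymous (2026), which proves a gap between $5L/36$ and $L$ in the worst case for stationary, nondecreasing curves and reliable pulls. On that class MBI has a better constant than ours and runs in expected polynomial time. Pike-Burke & Grünewälder (2019) and Laforgue et al. (2022) allow non-monotone rewards but do not give a capacity-independent additive gap.

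**Restless bandits.** The relaxation is due to Whittle (1988), and its asymptotic analysis begins with Weber & Weiss (1990). Hong et al. (2023) obtain an $O(\sqrt n)$ gap by having real arms follow simulated ones under a synchronization assumption. We borrow this device and measure synchronization by an undiscounted version of the bisimulation metric of Ferns et al. (2004). Zhang et al. (2025) and Narasimha & Gast (2025) treat fully heterogeneous arms under mixing conditions. Smaller gaps are known under regularity conditions such as nondegeneracy (Gast et al., 2021; Brown & Zhang, 2025); see also Hong et al. (2026). Our bounds place no such condition on the LP solution.

**Splitting, coupling, and discrepancy.** Our splicing lemma is a version of the theorem of Dvoretzky et al. (1951) with few cuts. Its proof uses the Hobby–Rice theorem (Hobby & Rice, 1965) and the halving argument of Stromquist & Woodall (1985). Its reduction to low-dimensional faces is in the spirit of Dobbins (2015). The efficient variant adapts the necklace-splitting algorithm of Alon & Graur (2020). The tracking step uses the sequential coupling of Marton (1986). The prices in our lower bound come from a Gaussian argument in discrepancy theory (Giannopoulos, 1997; Eldan & Singh, 2018). The main new ingredients are a short code that makes a hindsight schedule causal and a multiscale instance showing that its cost is unavoidable.

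## 2 MODEL

There are $n$ arms, $T$ rounds, and an integer capacity $K\ge1$. In round $t$, arm $i$ has an observed state $X_{i,t}$ in a finite set, which may depend on $i$ and $t$. A feasible policy chooses actions with

$$A_{i,t}\in\{0,1\},\qquad \sum_i A_{i,t}\le K. \tag{1}$$

Arm $i$ earns $r_{i,t}(X_{i,t},A_{i,t})\in[0,L]$ and moves according to $P_{i,t}(\cdot\mid X_{i,t},A_{i,t})$. Given the history, the arms move independently. All data are known, policies may randomize, and $S_T$ is the total reward. Logarithms are natural, and $C,c$ denote positive absolute constants.

**The fluid bound.** A *fluid plan* $x$ consists of probability distributions $x_{i,t}$ on state–action pairs such that

$$\sum_a x_{i,t+1}(s',a)=\sum_{s,a}x_{i,t}(s,a)P_{i,t}(s'\mid s,a),\qquad \sum_{i,s}x_{i,t}(s,1)\le K. \tag{2}$$

Its value is $\mathrm{val}(x)=\sum_{i,t,s,a}x_{i,t}(s,a)r_{i,t}(s,a)$. Let $\mathrm{UB}_T$ be the largest value of a plan that starts from the true initial states. The marginals of any feasible policy form such a plan, so $\mathbb ES_T\le\mathrm{UB}_T$.

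**The noise rate.** Let $f_{i,t}(s,a)$ be a most likely successor of $(s,a)$, and let $\eta_{i,t}(s,a)$ be the probability of any other successor. Define

$$\nu(x)=\frac1T\sum_{i,t,s,a}x_{i,t}(s,a)\,\eta_{i,t}(s,a). \tag{3}$$

Randomization by the plan itself does not count as noise.

**The cost of a wrong state.** Put $D_{i,T+1}=0$ and

$$D_{i,t}(s,s')=\max_a\Big\{|r_{i,t}(s,a)-r_{i,t}(s',a)|+\min\mathbb E\,D_{i,t+1}(Y,Y')\Big\}, \tag{4}$$

where the minimum is over couplings of $Y\sim P_{i,t}(\cdot\mid s,a)$ and $Y'\sim P_{i,t}(\cdot\mid s',a)$. Let $H$ be the maximum of $L$ and all values $D_{i,t}(s,s')$.

**Recovering arms.** The state of a recovering arm is its age $d$, the time since its last successful pull. Resting earns nothing. A pull earns an arbitrary $R_{i,t}(d)\in[0,L]$ and fails to reset the age with probability $q_{i,t}(d)\le1/2$. Here $\nu$ is the expected number of failed pulls per round.

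Pulls at two different ages can be coupled to both succeed with probability at least $1/2$. Induction in (4) therefore gives $H\le2L$, and $H=L$ when pulls never fail. These bounds hold however long recovery takes.

## 3 PLANNING WITH A NOISE-DEPENDENT GAP

### 3.1 Planning with SET

One simulation of a fluid plan can overload a round by about $\sqrt K$. The average of many simulations is nearly feasible, but an arm can follow only one of them at a time. The next lemma reproduces the average with few changes of simulation.

**Lemma 1 (Splicing).** *Let $g_1,\dots,g_k:[0,1]\to\mathbb R^m$ be bounded and measurable, and let $\lambda$ be a probability vector. There is a step function $\sigma:[0,1]\to[k]$ with at most $3m-1$ jumps such that*

$$\int_0^1 g_{\sigma(z)}(z)\,dz=\sum_j\lambda_j\int_0^1g_j(z)\,dz.$$

SET has three steps. It uses an integer $B$ close to $\nu$, clipped to $[1,K]$, and $k=\lceil K/B\rceil$.

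**Step 1. Splice.** Consider $k$ independent simulated copies of every arm over the whole horizon. Lay the arms' timelines end to end and apply Lemma 1 to the $T$ loads, the total reward, and the total noise. This selects one copy of each arm in each round, with $O(T)$ switches in the entire system. The selection depends on future transitions, so it is not yet a policy.

**Step 2. Encode.** Allow an arm to switch only after every $B$th round in which one of its copies is pulled. Number these opportunities chronologically. A code $Z$ records the initial copies, the opportunities used, and the copies switched to. The code is short, and the current selection can be read from it and the simulated past.

**Step 3. Track.** Draw $Z$ first, and then generate the copies round by round conditionally on $Z$. Each real arm takes the action of its selected copy, and excess pulls are dropped. Couple each real transition to that of the selected copy. Because the code is short, conditioning on it changes the transition laws little, and the coupling rarely fails.

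### 3.2 Planning guarantees

With $\bar\nu=\min\{\nu,K\}$, define

$$\psi(K,\nu)=1+\min\Big\{\bar\nu,\ \sqrt{\bar\nu\log(eK/\bar\nu)}\Big\},\qquad \psi(K,0)=1. \tag{5}$$

Table 1 places our bounds beside the closest earlier ones.

*Table 1: System-wide long-run loss per round against the LP bound. Here $\tau_{\rm sync}$ is the synchronization time of Hong et al. (2023).*

| Method | Arms | Upper bound | Lower bound |
|---|---|---|---|
| MBI (Anonymous, 2026) | Monotone, stationary, reliable recovering | $L$ | $5L/36$ |
| Hong et al. (2023) | Synchronizing restless | $L\tau_{\rm sync}\sqrt n$ | — |
| SET (this work) | Arbitrary restless | $O(H\psi(K,\nu))$ | $\Omega(H\psi(K,\nu))$ |

**Theorem 1.** *For every fluid plan $x$ and any initial states, SET is feasible and satisfies*

$$\mathbb ES_T\ \ge\ \mathrm{val}(x)-C\,H\,(T+n)\,\psi(K,\nu(x)). \tag{6}$$

*In particular, if $T\ge n$ and an optimal plan has noise rate at most $\nu$, the loss against $\mathrm{UB}_T$ is $O(H\psi(K,\nu))$ per round.*

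*Proof sketch.* Each switch, dropped pull, or failed coupling costs $O(H)$. There are $O(T)$ switches and, in expectation, $O(T\sqrt B)$ dropped pulls. The code has entropy $\mathrm{Ent}(Z)=O((T+n)\log 2k)$. A coupling can fail only when one side misses the most likely successor, which bounds the expected number of failures by $2\nu T$. The chain rule for information also bounds it by $2\sqrt{\nu T\,\mathrm{Ent}(Z)}$ (Lemma A.1). These two estimates give the two terms in (5).

For example, recovering arms whose pulls fail with probability at most $q\le1/2$ lose $O\big(L[1+\min\{qK,\sqrt{qK\log(e/q)}\}]\big)$ per round. The next theorem shows that no regime of $\psi$ can be improved.

**Theorem 2.** *For every $K\ge1$ and $\nu\ge0$, there are instances with a fixed number of recovering arms and arbitrarily large $T$ in which every fluid plan has noise rate at most $\nu$ and every feasible policy satisfies*

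$$\mathbb ES_T\ \le\ \mathrm{UB}_T-c\,L\,T\,\psi(K,\nu). \tag{7}$$

The instance divides its noise among $J\approx\min\{\bar\nu,\log(eK/\bar\nu)\}$ time scales. A correction at one scale cannot anticipate the noise at finer scales. Each scale therefore costs order $\sqrt{\bar\nu/J}$ separately, for a total of order $\sqrt{\bar\nu J}$. Since $H\le2L$ on these instances, Theorems 1 and 2 determine the worst-case gap up to an absolute constant.

## 4 PLANNING WITH CALENDARS

### 4.1 Splicing without feedback

A *calendar* fixes all pulls in advance. For deterministic arms, Step 1 alone produces one. It can also be made efficient by replacing Lemma 1 with repeated linear programming and bisection, at the price of a factor $\log 2K$ in the number of switches.

For stationary curves $R_i$ and reliable pulls, let $\mathrm{OPT}(R)$ be the optimal long-run average reward. It is at most the renewal bound

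$$\mathrm{UB}(R)=\sup\Big\{\sum_{i,p}\frac{R_i(p)}p\,x_{ip}:\ x\ge0,\ \sum_px_{ip}\le1\ \ \forall i,\ \sum_{i,p}\frac{x_{ip}}p\le K\Big\}. \tag{8}$$

### 4.2 Calendar guarantees

**Theorem 3.** *If all transitions are deterministic, then for every fluid plan $x$ and any initial states, some feasible calendar earns at least $\mathrm{val}(x)-(3T+n+2)H$. Consequently, $\mathrm{OPT}(R)\ge\mathrm{UB}(R)-3L$ for arbitrary curves $R_i:\mathbb N\to[0,L]$.*

**Theorem 4.** *Given an explicitly listed rational instance and a rational fluid plan $x$, one can sample in expected polynomial time a feasible calendar with*

$$\mathbb ES_T\ge\mathrm{val}(x)-CHT\{\log 2K+\nu(x)\}-nH.$$

## 5 CONCLUSION

When a wrong state has bounded cost, the worst-case gap to the fluid bound is determined by the capacity and the noise rate. Heterogeneity, non-monotone rewards, and time variation together cost only a constant per round. Two questions remain open. We do not know whether the order in Theorem 1 is attainable in polynomial time for all $\nu$, since SET uses a topological existence argument and exact conditional laws. Also, our lower bound uses time-dependent rewards, so stationary curves with unreliable pulls may admit a smaller gap.

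## A PROOF OF THEOREM 1

### A.1 Splicing with few jumps

Write $\Delta_m$ for the set of probability vectors in $\mathbb R^m$. We use two classical results.

- **KKM lemma** (Knaster et al., 1929). Let $F_1,\dots,F_m\subseteq\Delta_m$ be closed. If every $\ell\in\Delta_m$ lies in some $F_a$ with $\ell_a>0$, then the sets have a common point.
- **Hobby–Rice theorem.** For integrable $v:[0,1]\to\mathbb R^m$, some $\chi:[0,1]\to\{\pm1\}$ with at most $m$ sign changes satisfies $\int\chi v=0$.

*Proof of Lemma 1.* Assume $k\ge2$ and let $b=\sum_j\lambda_j\int g_j$. We first represent $b$ using $m$ intervals with two labels each. We then separate the two labels.

*Two labels per interval.* A vector $\ell\in\Delta_m$ divides $[0,1]$ into consecutive intervals of lengths $\ell_1,\dots,\ell_m$. Let $G_{aj}(\ell)$ be the integral of $g_j$ over interval $a$. It is Lipschitz in $\ell$. For $y\in(\Delta_k)^m$ and $w\in\mathbb R^{m\times k}$, put

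$$p(\ell,y)=\sum_{a,j}y_{aj}G_{aj}(\ell)-b,\qquad \Phi_w(\ell,y)=\tfrac12|p(\ell,y)|^2+\langle w,y\rangle.$$

If $y$ minimizes $\Phi_w(\ell,\cdot)$ and $y_{aj},y_{aj'}>0$, first-order optimality gives

$$w_{aj}-w_{aj'}=-\langle p,\ G_{aj}(\ell)-G_{aj'}(\ell)\rangle.$$

Suppose every row $y_a$ has at least three positive entries. Choosing three in each row gives $2m$ such equations whose left sides form a surjective linear map of $w$ onto $\mathbb R^{2m}$. Their right sides form a locally Lipschitz function of $(p,\ell)\in\mathbb R^m\times\Delta_m$. This domain has dimension $2m-1$, so its image is Lebesgue-null. There are finitely many choices of indices. Hence almost every $w$ is *good*: for every $\ell$, every minimizer has a row with at most two positive entries.

Fix a good $w$ and define

$$\phi_a(\ell,y)=\ell_a\,(1-\text{the sum of the two largest entries of }y_a)\ge0.$$

For $\rho>0$, the function $\Phi_w(\ell,y)+\rho|y|^2$ has a unique minimizer $y^\rho(\ell)$, which is continuous in $\ell$. Let $F_a$ be the closed set on which $\phi_a(\ell,y^\rho(\ell))$ is largest among the $m$ values. Since $\phi_a$ vanishes when $\ell_a=0$, the KKM lemma applies. It gives a point at which all $\phi_a$ are equal.

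Let $\rho\to0$ along a convergent subsequence. In the limit $(\ell,y)$, the vector $y$ minimizes $\Phi_w(\ell,\cdot)$ and all $\phi_a$ remain equal. One of them is zero because $w$ is good, so all are zero. Comparison with $y_a\equiv\lambda$ gives $\frac12|p|^2\le2\|w\|_1$. Now let $w\to0$ through good values. Compactness yields $(\ell,y)$ with $p=0$ and all $\phi_a=0$. Empty intervals contribute nothing, so for some labels $\alpha_a,\beta_a$ and some $\theta\in[0,1]^m$,

$$b=b(\theta):=\sum_a\{\theta_aG_{a\alpha_a}+(1-\theta_a)G_{a\beta_a}\}.$$

*Separating the labels.* Call a jump *extra* if it is not at one of the $m-1$ interval boundaries. We show by induction on $r$ that, for $\theta\in[0,1]^m\cap2^{-r}\mathbb Z^m$, some step function realizes $b(\theta)$ with at most $2m$ extra jumps. For $r=0$ none is needed.

For $r\ge1$, write $\theta=(\theta'+\theta'')/2$ with $\theta'_a=\mathbf 1\{\theta_a\ge1/2\}$. Realize $b(\theta')$ by $\sigma'$ with no extra jump. By induction, realize $b(\theta'')$ by $\sigma''$ with at most $2m$. Apply Hobby–Rice to $g_{\sigma'}-g_{\sigma''}$. One hybrid uses $\sigma'$ where $\chi=1$ and $\sigma''$ elsewhere, and a second hybrid does the reverse. Both realize $b(\theta)$.

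Away from the sign changes of $\chi$, each extra jump of $\sigma''$ appears in just one hybrid. One of the hybrids thus has at most $m+2m/2=2m$ extra jumps, completing the induction.

Finally, the vectors realizable with at most $3m-1$ jumps form a compact set, being a finite union of continuous images of a simplex. This set contains $b(\theta)$ for all dyadic $\theta$, hence for all $\theta$. □

We use the lemma in the following discrete form. Take a finite list of items, each with one vector in $\mathbb R^m$ for every label. Give the items consecutive subintervals and spread their vectors uniformly over them. Lemma 1 assigns each item a distribution on labels, namely the shares of its subinterval. These distributions have three properties:

- **(S1)** The expected sum of the selected vectors equals the $\lambda$-average of the $k$ single-label sums.
- **(S2)** At most $3m-1$ of the distributions are not point masses.
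- **(S3)** Every choice of labels from their supports changes label at most $3m-1$ times along the list.

### A.2 Tracking a coded selection

Fix a plan $x$, and write $\nu=\nu(x)$ and $m=T+2$. A *copy* of arm $i$ starts from $x_{i,1}$ and moves by $P_{i,t}$. In state $s$ it takes action $a$ with probability proportional to $x_{i,t}(s,a)$. By (2), its marginals are $x_{i,t}$.

Let $W$ consist of $k$ copies of every arm, all independent. Denote their states by $V^j_{i,t}$ for $t\le T+1$ and their actions by $U^j_{i,t}$. Call a pair $(i,t)$ a *cell*. With $(s,a)=(V^j_{i,t},U^j_{i,t})$ and $e_t$ the $t$th unit vector of $\mathbb R^T$, set

$$g^j_{i,t}=\Big(a\,e_t,\ \ r_{i,t}(s,a),\ \ \eta_{i,t}(s,a)+\mathbf 1\{V^j_{i,t+1}\ne f_{i,t}(s,a)\}\Big)\in\mathbb R^m. \tag{A.1}$$

A *coded selection* is a finite-valued random variable $Z$, jointly distributed with $W$, together with labels $\sigma(i,t)\in[k]$ such that:

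- **(C1)** $\sigma(i,t)$ is a function of $Z$ and the copies' actions before round $t$.
- **(C2)** $\mathbb E\big[\sum_{i,t}g^{\sigma(i,t)}_{i,t}\mid W\big]=\frac1k\sum_{i,t,j}g^j_{i,t}$.

By (C2), the last two coordinates of the selected sum have means $\mathrm{val}(x)$ and $2\nu T$. Let $\Lambda_t=\sum_iU^{\sigma(i,t)}_{i,t}$ be the requested load. Let $N_{\rm sw}$ count the cells with $t<T$ and $\sigma(i,t+1)\ne\sigma(i,t)$.

**Lemma A.1 (Tracking).** *For every coded selection, some feasible policy satisfies*

$$\mathrm{val}(x)-\mathbb ES_T\le H\Big[n+\mathbb EN_{\rm sw}+2\sum_t\mathbb E(\Lambda_t-K)_++2\min\big\{\nu T,\sqrt{\nu T\,\mathrm{Ent}(Z)}\big\}\Big],$$

*where $\mathrm{Ent}$ is Shannon entropy.*

*Proof.* List the entries of $W$ chronologically: first the initial states, then, for each $t$, the actions of round $t$ followed by the states of round $t+1$. Use a fixed order within each group.

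Given the earlier entries, $V^j_{i,t+1}$ has law $P^j_{i,t}:=P_{i,t}(\cdot\mid V^j_{i,t},U^j_{i,t})$. Let $Q^j_{i,t}$ be its law given the earlier entries and $Z$. The chain rule for mutual information gives

$$\sum_{i,t,j}\mathbb E\,\mathrm{KL}(Q^j_{i,t}\,\|\,P^j_{i,t})\le I(Z;W)\le\mathrm{Ent}(Z). \tag{A.2}$$

*The policy.* Draw $Z$ from its marginal law. Generate the entries of $W$ in order, each from its law given $Z$ and the earlier entries. In round $t$, the labels are known by (C1). Arm $i$ is requested if its selected copy pulls. Pull up to $K$ requested arms in index order, and call the remaining requested arms *dropped*.

Every entry is generated with fresh randomness, except for $V^j_{i,t+1}$ when $j=\sigma(i,t)$ and arm $i$ is not dropped. In that case the real arm and its copy took the same action, and the entry is generated in two stages:

1. Given the observed $X_{i,t+1}$, draw $Y$ from the optimal coupling in (4) for this action and the states $X_{i,t},V^j_{i,t}$.
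2. Given $Y$, draw $V^j_{i,t+1}$ from a maximal coupling of $P^j_{i,t}$ and $Q^j_{i,t}$.

No earlier entry used $X_{i,t+1}$. Since arms move independently, $X_{i,t+1}$ has its true transition law given everything used so far. Under the same conditioning, $Y$ has law $P^j_{i,t}$ and $V^j_{i,t+1}$ has law $Q^j_{i,t}$. By induction, the generated pair $(Z,W)$ has the prescribed joint law. The policy is feasible and uses no future real transition.

*Failed couplings.* For laws $P,Q$ and a point $f$, put $u=\sum_{s\ne f}\{P(s)+Q(s)\}$. Then

$$\mathrm{TV}(P,Q)\le\sum_{s\ne f}|P(s)-Q(s)|\le\min\Big\{u,\ \sqrt{2u\,\mathrm{KL}(Q\|P)}\Big\}. \tag{A.3}$$

For the last bound, write $|P-Q|=|\sqrt P-\sqrt Q|(\sqrt P+\sqrt Q)$. Then use Cauchy–Schwarz and $\sum_s(\sqrt{P(s)}-\sqrt{Q(s)})^2\le\mathrm{KL}(Q\|P)$.

Let $\delta_{i,t}=\mathrm{TV}(P^j_{i,t},Q^j_{i,t})$ for $j=\sigma(i,t)$. Apply (A.3) with $f$ the most likely successor of this copy. By (C1), the label is determined before the successor is generated. The corresponding $u$ therefore has the same mean as the last coordinate of $g^{\sigma(i,t)}_{i,t}$. These means sum to $2\nu T$. Cauchy–Schwarz and (A.2) now give

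$$\sum_{i,t}\mathbb E\delta_{i,t}\le\min\Big\{2\nu T,\ 2\sqrt{\nu T\,\mathrm{Ent}(Z)}\Big\}. \tag{A.4}$$

*Reward.* Write $V_{i,t},U_{i,t}$ for the selected state and action. If arm $i$ is not dropped, (4) bounds its reward shortfall plus the conditional mean of $D_{i,t+1}(X_{i,t+1},Y)$ by $D_{i,t}(X_{i,t},V_{i,t})$. The next selected state equals $Y$ unless the maximal coupling fails or the label switches. Either event adds at most $H$. If the arm is dropped, its shortfall and its next distance total at most $2H$.

Thus, with $\Psi_{i,t}=\mathbb ED_{i,t}(X_{i,t},V_{i,t})$ and $\Psi_{i,T+1}=0$,

$$\mathbb E\big[r_{i,t}(V_{i,t},U_{i,t})-r_{i,t}(X_{i,t},A_{i,t})\big]\le\Psi_{i,t}-\Psi_{i,t+1}+H\big[\mathbb E\delta_{i,t}+\Pr(\text{switch})+2\Pr(\text{drop})\big].$$

Sum over cells. We have $\Psi_{i,1}\le H$, and exactly $(\Lambda_t-K)_+$ arms are dropped in round $t$. Equation (A.4) completes the proof. □

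### A.3 A short code

*Proof of Theorem 1.* Set $B=\min\{K,\max\{1,\lceil\nu\rceil\}\}$ and $k=\lceil K/B\rceil$. Call a cell *marked* if some copy pulls in it. The expected number of marked cells is at most $kKT$.

Cut each arm's timeline immediately after its $B$th marked cell, its $2B$th marked cell, and so on. Call the nonempty pieces *chunks*. Each has at most $B$ marked cells. If $M$ counts the chunks that start after round one, then $\mathbb EM\le kKT/B\le k^2T$.

List the chunks by arm and then by time. For each label, give a chunk the sum of its vectors (A.1). For each of the finitely many values of $W$, fix distributions satisfying (S1)–(S3) with uniform $\lambda$. Given $W$, draw the chunk labels independently from them. Then (C2) holds and $N_{\rm sw}\le3m$.

*Overflow.* The variable $\mathbb E[\Lambda_t\mid W]=\frac1k\sum_{i,j}U^j_{i,t}$ has mean at most $K$ and variance at most $K/k\le B$. Given $W$, at most $3m$ chunks have random labels. They are independent, and each adds a Bernoulli variable to at most $B$ loads. Hence $\sum_t\mathrm{Var}(\Lambda_t)\le TB+3mB/4$, and

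$$\sum_t\mathbb E(\Lambda_t-K)_+\le\Big(T\sum_t\mathrm{Var}(\Lambda_t)\Big)^{1/2}\le m\sqrt{2B}. \tag{A.5}$$

*Decoding.* Number the $M$ later chunks by starting round, breaking ties by arm. Let $Z$ contain the $n$ initial labels. Let it also contain the pair (number, label) of each chunk whose label differs from that of the preceding chunk of its arm. The chunks that start by round $t$, and their numbers, are determined by the copies' actions before round $t$. This proves (C1).

*Entropy.* Given $M$, the recorded pairs form a subset of $[M]\times[k]$ of size at most $3m$. The number of such subsets is at most

$$\binom{kM+3m}{3m}\le\Big(e\Big(1+\frac{kM}{3m}\Big)\Big)^{3m}.$$

A nonnegative integer variable with mean $\mu$ has entropy at most $\log(e(1+\mu))$. Using $\mathrm{Ent}(Z)\le\mathrm{Ent}(M)+\mathrm{Ent}(Z\mid M)$ and Jensen's inequality,

$$\mathrm{Ent}(Z)\le\log\big(e(1+k^2T)\big)+n\log k+3m\log\big(e(1+k^3)\big)=O\big((T+n)\log2k\big).$$

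*Combining the bounds.* If $k=1$, the code is constant and the last term of Lemma A.1 vanishes. If $k\ge2$, then $\nu\le B<K$ and $\log2k\le2\log(eK/B)$. That term is then $O((T+n)\psi(K,\nu))$. In both cases $\sqrt B\le\psi(K,\nu)$ and $m\le3T$. Substituting into Lemma A.1 proves (6). The last assertion of the theorem follows because $\psi$ is nondecreasing in $\nu$. □

## B PROOF OF THEOREM 2

Scale rewards so that $L=1$. Fix integers $J,u\ge1$ with $K_0:=u(2^J-1)\le K$. We construct an instance with noise rate at most $uJ/4$ and loss $\Omega(J\sqrt u)$ per round.

### B.1 The instance

**Windows and patterns.** Let $w_0=1$ and $w_j=2^jw_{j-1}$. Consider *dates* $0,\dots,N-1$, where $N$ is any positive multiple of $w_J$. For each level $j\in[J]$, divide the dates into consecutive *windows* of length $w_j$. Divide each window into *lines*, its residue classes modulo $w_{j-1}$. A level-$j$ line has $2^j$ dates, spaced $w_{j-1}$ apart.

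Place each row of a Hadamard matrix of order $2^j$ on each level-$j$ line, with zeros elsewhere. Call the resulting vectors *patterns*. The $w_j$ level-$j$ patterns of a window are orthogonal and have squared norm $2^j$.

Create $u$ *jobs* for every pattern. There are $uJN$ jobs, and each date lies on the lines of $u\sum_j2^j=2K_0$ jobs. Level $j$ has $uw_j$ arms, each carrying one job in every level-$j$ window. Add $K-K_0$ *filler* arms. The number of arms does not depend on $N$, and all initial ages are one.

**Rounds.** Date $\tau$ consists of some *launch rounds*, followed by two *working rounds* $(\tau,+)$ and $(\tau,-)$. Each job is assigned a launch round on the first date of its window. We use as few launch rounds as possible with at most $K$ jobs in each. Since $uJ\le K$, we have $2N\le T\le3N+uJN/K\le4N$.

**Rewards.** A filler earns one whenever it is pulled in a working round. For a job with pattern $h$ and dates $\tau_1<\tau_2<\cdots$, a pull in its launch round earns one and fails with probability $1/2$. For $s\in\{\pm1\}$, a pull in round $(\tau_p,s\,h(\tau_p))$ earns one in the following cases:

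- $p=1$, $s=+1$, and the last successful pull was the launch.
- $p=1$, $s=-1$, and the last successful pull preceded the launch round.
- $p\ge2$, and the last successful pull was in round $(\tau_{p-1},s\,h(\tau_{p-1}))$.

All other pulls earn zero, and only launches can fail. These rules depend only on the arm, the round, and the age, so the arms are recovering arms. Every fluid plan has noise rate at most $uJN/(2T)\le uJ/4$.

A job earns at most one in the two working rounds of a date. The total reward is therefore at most $uJN+2KN$. Let $\xi_g=+1$ if the launch of job $g$ would succeed, and $\xi_g=-1$ otherwise. Consider launching every job, following $s=\xi_g$, and pulling every filler in every working round. This earns all available rewards and has expected load at most $K$ in every round. Hence $\mathrm{UB}_T=uJN+2KN$.

Fix a feasible policy and put $\Delta=\mathrm{UB}_T-S_T$. Let $s_{g,0}=\xi_g$. For $p\ge1$, let $s_{g,p}$ be the sign $s$ of job $g$'s rewarded working pull on its $p$th date, or zero if there is none. Define

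$$\Gamma=\sum_{g}\sum_{p\ge1}|s_{g,p}-s_{g,p-1}|,\qquad E(\tau)=\sum_{(g,p):\ \tau_p=\tau}s_{g,p}\,h_g(\tau).$$

**Lemma B.1 (Corrections cost reward).** *On every sample path, $\Gamma\le4\Delta$ and $\sum_\tau|E(\tau)|\le2\Delta$.*

*Proof.* Let $\Delta_0$ count skipped launches. Let $\delta(\tau)$ be $2K$ minus the reward in the working rounds of date $\tau$, and put $\Delta_1=\sum_\tau\delta(\tau)$. Then $\Delta=\Delta_0+\Delta_1$. The number $\delta(\tau)$ counts the missed job and filler rewards on that date. It also counts the working slots that earn nothing.

There are at most $\Delta_1$ zeros among the $s_{g,p}$, and each contributes at most two to $\Gamma$. A direct sign reversal also contributes two. At $p=1$ it requires a skipped launch. At $p\ge2$ it requires an unrewarded working pull of that arm on date $\tau_{p-1}$, and there are at most $\Delta_1$ such pulls. Thus $\Gamma\le4\Delta_1+2\Delta_0$.

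Next, $E(\tau)$ is the job reward in $(\tau,+)$ minus the job reward in $(\tau,-)$. In either round, the job reward equals $K_0$, plus the number of missed fillers, minus the number of slots earning nothing. Hence $|E(\tau)|\le2\delta(\tau)$. □

### B.2 Prices for one window

We construct prices that correlate with the launch outcomes but give little value to any single correction. We use two facts about a standard Gaussian vector $G$.

- **Šidák's inequality** (Šidák, 1967): $\Pr(|\langle G,v_i\rangle|\le b_i\ \forall i)\ge\prod_i\Pr(|\langle G,v_i\rangle|\le b_i)$.
- **Gaussian concentration:** $\Pr(F(G)\le\mathbb EF(G)-r)\le e^{-r^2/2}$ for $1$-Lipschitz $F$ and $r\ge0$.

**Lemma B.2 (Window prices).** *There is an absolute constant $\kappa$ with the following property. Each level-$j$ window has prices $y^j(\tau)$ on its dates that are odd functions of the signs $\xi_g$ of its level-$j$ jobs and satisfy:*

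1. *$\mathbb E\sum_g\xi_g\langle y^j,h_g\rangle\ge\frac12w_j\sqrt{u/3}$, where the sum is over these jobs.*
2. *$|y^j(\tau)|\le\kappa2^{-j/4}$.*
3. *For every pattern $h$ of level $j'\le j$ inside the window and every suffix $I$ of its line, $\big|\sum_{\tau\in I}y^j(\tau)h(\tau)\big|\le7\kappa\,2^{(j'-j)/4}$.*

*Proof.* Write $w=w_j$. For $z\in\mathbb R^w$ indexed by the window's level-$j$ patterns, put $y_z=2^{-j}\sum_hz_hh$. Then $\langle y_z,h\rangle=z_h$. For standard Gaussian $G$, the coordinates of $y_G$ are independent $N(0,2^{-j})$ variables.

Consider each pattern $h$ of level $j'\le j$ inside the window. For $0\le a\le j'$, divide its line into consecutive blocks $I$ of $2^a$ dates, and impose

$$\Big|\sum_{\tau\in I}y_z(\tau)h(\tau)\Big|\le\kappa\,2^{(a-j)/4}. \tag{B.1}$$

These constraints define a symmetric compact convex set $\mathcal K$. For $z\in\mathcal K$, the case $a=0$ gives property 2. Property 3 follows because a suffix is a disjoint union of blocks of distinct sizes and $\sum_{r\ge0}2^{-r/4}<7$.

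Each level $j'\le j$ has $w$ patterns inside the window. So at most $2^{r+1}w$ constraints have $j-a=r$. The vector $G$ violates each of them with probability at most $2\exp(-\kappa^22^{r/2}/2)$. Choose $\kappa$ so that

$$\sum_{r\ge0}2^{r+2}\exp(-\kappa^22^{r/2}/2)\le1/64.$$

Šidák's inequality, with $1-p\ge e^{-2p}$ for $p\le1/2$, gives $\Pr(G\in\mathcal K)\ge e^{-w/32}$. Concentration applied to the distance from $\mathcal K$ then gives $\mathbb E\,\mathrm{dist}(G,\mathcal K)\le\sqrt w/4$.

Let $F(v)=\max_{z\in\mathcal K}\langle z,v\rangle$, and let $\varepsilon$ be the vector of signs of $G$. Using the point of $\mathcal K$ nearest to $G$,

$$\mathbb EF(\varepsilon)\ge\mathbb E\langle G,\varepsilon\rangle-\sqrt w\,\mathbb E\,\mathrm{dist}(G,\mathcal K)\ge\big(\sqrt{2/\pi}-1/4\big)w\ge w/2.$$

Let $\zeta_h$ be the sum of the $u$ signs of the jobs with pattern $h$. These sums are independent and symmetric. Also $\mathbb E|\zeta_h|\ge(\mathbb E\zeta_h^2)^{3/2}/(\mathbb E\zeta_h^4)^{1/2}\ge\sqrt{u/3}$. Write each as an independent uniform sign times its magnitude. Jensen's inequality over the magnitudes gives

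$$\mathbb EF(\zeta)\ge\sqrt{u/3}\ \mathbb EF(\varepsilon).$$

Choose a maximizer $z(\zeta)$ for $F(\zeta)$. By the symmetry of $\mathcal K$, the point $\{z(\zeta)-z(-\zeta)\}/2$ is also a maximizer, so we may take $z$ to be odd. Set $y^j=y_{z(\zeta)}$. Then $\sum_g\xi_g\langle y^j,h_g\rangle=F(\zeta)$, which proves property 1. □

### B.3 Adding the losses across scales

Define $y^j$ on every window by Lemma B.2, and let $y=\sum_jy^j$. Then $|y(\tau)|\le7\kappa$. For a job $g$, put $Y_{g,p}=\sum_{p'\ge p}y(\tau_{p'})h_g(\tau_{p'})$. Summation by parts gives

$$\sum_g\xi_g\langle y,h_g\rangle=\sum_\tau y(\tau)E(\tau)-\sum_{g}\sum_{p\ge1}(s_{g,p}-s_{g,p-1})\,Y_{g,p}. \tag{B.2}$$

Each $\xi_g$ is centered and independent of the prices at other levels. By property 1, the left side has mean at least $\frac12JN\sqrt{u/3}$.

Let $\mathcal F_\tau$ be generated by the policy's random seed and the signs of all jobs whose windows start by date $\tau$. It determines all actions through date $\tau$. In particular, $s_{g,p}-s_{g,p-1}$ is $\mathcal F_{\tau_p}$-measurable. For a job of level $j'$, split $Y_{g,p}$ by price level.

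- **Levels $j\ge j'$.** The job's line lies in one level-$j$ window. By property 3, these levels contribute at most $49\kappa$ in absolute value.
- **Levels $j<j'$.** The job's dates are $w_{j'-1}\ge w_j$ apart. Each date after $\tau_p$ therefore lies in a level-$j$ window that starts after $\tau_p$. Its price has conditional mean zero, by oddness. The date $\tau_p$ itself contributes at most $7\kappa$ over all these levels.

Thus $|\mathbb E[Y_{g,p}\mid\mathcal F_{\tau_p}]|\le56\kappa$. Taking expectations in (B.2) and applying Lemma B.1,

$$\tfrac12JN\sqrt{u/3}\le(2\cdot7\kappa+4\cdot56\kappa)\,\mathbb E\Delta.$$

Since $T\le4N$, we obtain $\mathbb E\Delta\ge c'\,TJ\sqrt u$ for an absolute $c'>0$.

*Completion of the proof of Theorem 2.* Suppose first that $\bar\nu\ge1$. Put $\ell=\log(eK/\bar\nu)\ge1$, and choose

$$J=\lfloor\min\{\bar\nu,\ell\}\rfloor,\qquad u=\lfloor\bar\nu/J\rfloor.$$

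Then $u(2^J-1)\le\bar\nu\,2^{J-1}\le\bar\nu e^{\ell-1}=K$, and the noise rate is at most $uJ/4\le\nu$. Moreover,

$$J\sqrt u\ge\sqrt{\bar\nu J/2}\ge\tfrac12\min\{\bar\nu,\sqrt{\bar\nu\ell}\}\ge\psi(K,\nu)/4.$$

This proves (7).

If $\bar\nu<1$, then $\psi\le2$ and a deterministic instance suffices. Use $K-1$ arms that earn one on every pull, and two further arms with rewards repeating in blocks of four rounds:

- Either arm earns one in round 1 or 2 if this is its first pull of the block.
- The first arm earns one in round 3 or 4 at age two.
- The second arm earns one in round 3 at age one, or in round 4 at age three.

All other pulls earn zero. A fluid plan earns $4K$ per block by mixing $\{1,3\}$ and $\{2,4\}$ equally for the first arm, and $\{2,3\}$ and $\{1,4\}$ equally for the second.

Each of these two arms earns at most two per block. A feasible policy earning $4K$ must therefore always pull the other $K-1$ arms, and it must give rounds 1 and 2 to different members of the pair. In either order, both then need the same later round. Every block thus loses at least one, so the loss is at least $T/4$. □

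## C PROOF OF THEOREM 3

One copy of every arm has finitely many joint outcomes. Use these outcomes as the labels, with their probabilities as $\lambda$. List the cells by arm and then by time, and keep only the load and reward coordinates of (A.1). Then $m=T+1$. Take label distributions satisfying (S1)–(S3).

Fix a round $t$, and let $p_i$ be the probability that the label of cell $(i,t)$ pulls. By (S1), $\sum_ip_i\le K$. Lay half-open intervals of lengths $p_i$ end to end. Pull the arms whose intervals meet a uniformly shifted copy of $\mathbb Z$. This pulls at most $K$ arms and has marginals $p_i$. Draw each cell's label from its distribution conditioned on the chosen action.

The selected rewards have total mean $\mathrm{val}(x)$, so some realization attains at least this value. By (S3), it has at most $3T+2$ switches. Run its actions on the real arms. Between switches, the real arm and the selected trajectory take the same actions. By (4), their rewards over such a stretch differ by at most $H$. There are at most $n+3T+2$ stretches, which proves the first claim.

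For the second claim, take a finitely supported solution of (8) within $\epsilon$ of the supremum. Let arm $i$ choose period $p$ with probability $x_{ip}$, and idle with the remaining probability. Given $p$, it starts at a uniform age in $[p]$ and is pulled whenever its age is $p$. The marginals form a fluid plan of value at least $T(\mathrm{UB}(R)-\epsilon)$.

Since $H=L$, from any initial ages some calendar of length $T$ earns at least

$$T\{\mathrm{UB}(R)-\epsilon-3L\}-(n+2)L.$$

Concatenate such calendars for $T=1,2,\dots$ with $\epsilon=1/T$. The long-run average reward is at least $\mathrm{UB}(R)-3L$. □

## D PROOF OF THEOREM 4

Sample $W$ with $k=K$ copies, and let $m=T+2$. The number $N$ of marked cells has mean at most $K^2T$. List all cells by arm and then by time. Divide the list into at most $m$ consecutive *runs*, each with at most $\lceil N/m\rceil$ marked cells.

Give each run a distribution on labels. Require the expected sum of the selected vectors (A.1) to equal the average over copies. This is a linear system with $m$ coupling equations, and uniform distributions satisfy it. Repeat the following steps.

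1. Compute a vertex of the system, holding previously frozen runs fixed. Its number of positive variables exceeds the number of unfrozen runs by at most $m$. So at most $m$ runs use more than one label. Freeze all the others.
2. Stop if every unfrozen run has at most one marked cell. Otherwise, split each unfrozen run with at least two marked cells into two runs, dividing its marked cells as evenly as possible.

The system stays feasible, because both halves of a run can inherit its distribution. There are at most $\lceil\log_2(1+N/m)\rceil$ splitting stages, and each adds at most $m$ runs. The coefficients are sums and averages of the vectors (A.1), so every stage takes polynomial time.

Draw the final labels independently across runs, and let $Z=(W,\sigma)$. This is a coded selection. By Jensen's inequality,

$$\mathbb EN_{\rm sw}\le m\{2+\log_2(1+K^2)\}.$$

At most $m$ runs have random labels, each with at most one marked cell. The calculation in (A.5) therefore bounds the expected total overflow by $\sqrt2\,m$.

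Since $Z$ determines all actions, the policy of Lemma A.1 is a calendar, and no coupling has to be computed. The $\nu T$ branch of that lemma gives

$$\mathrm{val}(x)-\mathbb ES_T\le H\big[n+m\{2+\log_2(1+K^2)\}+2\sqrt2\,m+2\nu(x)T\big].$$

With $m\le3T$, this is the stated bound. □
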